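# Iterated $\mathbf f$-Scaling: a Global Contraction with an Optimal Number of Steps

Claude

*Autonomous unpublished manuscript*

This paper determines how fast the $\mathbf f$-scaling of Kurras et al. (2014) converges when it is repeated, which is the symmetric Sinkhorn algorithm. On every positive semi-definite graph matrix, and from every starting point, each step at least halves the relative entropy to the limit. For a kernel matrix on $n$ points this gives a fixed accuracy in $\log_2\log n+O(1)$ steps. In the matrix-vector model of Section B.4, no algorithm improves even the leading constant. Section A discusses applications and earlier work. Section B proves the two main results, Theorems B.5 and B.9. Section C treats general neighborhood graphs, locality and sampling.

## A. Applications

### A.1. Exact degrees without negative selfloops

The $\mathbf f$-scaling of a graph with degrees $\mathbf d$ multiplies the weight of edge $ij$ by $\sqrt{f_if_j/(d_id_j)}$. In general the new degrees differ from $\mathbf f$. Kurras et al. (2014) put the difference on the diagonal, at the price of negative selfloops. The alternative is to scale again. This iteration appears in clustering (Zass & Shashua, 2005; Kurras, 2015), in numerical linear algebra (Knight et al., 2014), and in the computation of Sinkhorn divergences (Feydy et al., 2019). On kernel matrices it is observed to converge in a handful of steps.

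The guarantees known to us are of three kinds.

* *Local estimates.* Knight et al. (2014) study the asymptotic rate. Wormell & Reich (2021) use positive semi-definiteness to obtain fast contraction near the limit. A recent preprint (arXiv:2612.51171) studies the accuracy of a fixed number of steps for a population density.
* *Global sublinear bounds.* For the alternating Sinkhorn algorithm, the error decays polynomially in the number of steps (Altschuler et al., 2017; Wang, 2026).
* *Global linear bounds that depend on the matrix.* These also concern the alternating algorithm. The rate involves ratios of entries (Franklin & Lorenz, 1989) or the second singular value of the limit (He, 2026). For Gaussian kernels, both degenerate as the bandwidth tends to zero.

Our bound is global and linear, and its rate is the absolute constant $1/2$. For any non-negative positive semi-definite kernel with unit diagonal and any probability vector $\mathbf f$, the degrees are within $\delta$ of $\mathbf f$ in $\ell_1$ after
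$$\left\lceil \log_2\log(2n)+2\log_2(1/\delta)+1\right\rceil$$
steps. For $n=10^9$ and $\delta=10^{-3}$ this is 26, whatever the points, their dimension and the bandwidth.

Section C gives a uniform linear rate for neighborhood graphs that are not positive semi-definite. For unweighted graphs with selfloops, such a rate holds exactly when induced stars have bounded size.

### A.2. Doubly stochastic kernels

The inequality behind the contraction also controls the sampling error of the doubly stochastic normalization. Earlier bounds assume a regular density on a manifold (Wormell & Reich, 2021; Landa & Cheng, 2023), or have constants that are exponential in the inverse regularization (Rigollet & Stromme, 2025). For general measures, Stromme (2023) obtains bounds of order $n^{-1/2}$ in terms of covering numbers.

The last two works allow unequal marginals. For equal marginals, Proposition C.4 bounds the squared Hellinger error by $O(N/n)$, where $N$ is the covering number at the scale of the bandwidth. This needs no further assumption on the distribution, and the order is sharp.

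### A.3. Matrix-free scaling

Large kernel matrices are usually accessed through matrix-vector products, and $\mathbf f$-scaling needs one product per step. One might hope to remove the term $\log_2\log n$ by momentum, Newton steps or random sketches. Theorem B.9 excludes this in the query model of Sun et al. (2021), even with polylogarithmically many exact products in parallel. The same construction gives a lower bound for diagonal preconditioning (Remark 5).

## B. Algebraic Analysis

After fixing notation, we compare distances between rescalings of a graph with distances between their degree vectors. This yields the contraction. The remainder of the section proves the lower bound.

### B.1. Notation

Let $\mathbb W_+$ be the set of symmetric non-negative $n\times n$ matrices with positive diagonal. Let $\mathbb U_n\subset\mathbb W_+$ consist of those with all entries at most $1$ and all diagonal entries at least $1/2$. Let $\mathbb K_n$ be the set of positive semi-definite elements of $\mathbb U_n$. It contains every Gaussian kernel matrix.

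For $A\in\mathbb W_+$ put $D_A:=\operatorname{diag}(A\mathbf 1)$ and $\mathcal L(A):=I-D_A^{-1/2}AD_A^{-1/2}$. For $W\in\mathbb W_+$, $\mathbf x\in\mathbb R^n$, $\mathbf f\in\mathbb R^n_{>0}$ and $F:=\operatorname{diag}(\mathbf f)$ we define
$$
\begin{array}{ll}
\text{the rescaled graph} & W^{\mathbf x}:=[\,w_{ij}e^{x_i+x_j}\,],\\[2pt]
\text{the orbit} & \mathcal O(W):=\{W^{\mathbf x}\mid \mathbf x\in\mathbb R^n\},\\[2pt]
\text{the }\mathbf f\text{-scaled graph} & \tilde A_{\mathbf f}:=\sqrt{FD_A^{-1}}\,A\,\sqrt{FD_A^{-1}},\\[2pt]
\text{the gap} & \gamma(W):=2-\sup_{A\in\mathcal O(W)}\lambda_{\max}(\mathcal L(A)).
\end{array}
$$
For non-negative vectors or matrices $p,q$, let $|p|$ be the sum of the entries, and let
$$\operatorname{KL}(p\,\|\,q):=\sum\Big(p\log\frac pq-p+q\Big),\qquad \operatorname{He}(p,q)^2:=\sum(\sqrt p-\sqrt q)^2 .$$
Logarithms are natural unless a base is shown. We use the standard inequality $\operatorname{He}^2\le\operatorname{KL}$, and Pinsker's inequality $\|p-q\|_1^2\le2\operatorname{KL}(p\,\|\,q)$, which holds whenever $|p|,|q|\le1$.

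### B.2. General properties of the orbit

For every $A\in\mathbb W_+$ and $\mathbf u\in\mathbb R^n$,
$$\mathbf u^T(D_A\pm A)\mathbf u=\tfrac12\sum_{i,j}a_{ij}(u_i\pm u_j)^2. \tag{1}$$

**Fact B.1.** *Let $W\in\mathbb W_+$ and $\gamma=\gamma(W)$.*

*(i) Every $A\in\mathcal O(W)$ satisfies $\gamma D_A\preceq D_A+A\preceq2D_A$, and $\gamma$ is the largest number with this property.*

*(ii) $\gamma\ge1$ if and only if $W$ is positive semi-definite.*

*(iii) Every principal submatrix of $W$ has gap at least $\gamma$.*

*Proof.* The lower bound in (i) restates the definition, and the upper bound follows from (1). All elements of the orbit are congruent to $W$, which gives (ii). For (iii), let $x_j\to-\infty$ in (i) for every deleted index $j$. □

The gap is always positive, by Proposition C.1 with cells of size one. The next statement is classical (see Marshall & Olkin, 1968). We include the proof because we need the Jacobian.

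**Proposition B.2.** *For $W\in\mathbb W_+$, the map $\mathbf x\mapsto W^{\mathbf x}\mathbf 1$ is a diffeomorphism from $\mathbb R^n$ onto $\mathbb R^n_{>0}$. Its Jacobian is $D_A+A$, where $A=W^{\mathbf x}$.*

*Proof.* The map is the gradient of $\Psi(\mathbf x):=\frac12|W^{\mathbf x}|$. The Hessian of $\Psi$ is $D_A+A$, which is positive definite by (1). For $\mathbf f>0$ we have
$$\Psi(\mathbf x)-\mathbf f^T\mathbf x\ \ge\ \sum_i\big(\tfrac12w_{ii}e^{2x_i}-f_ix_i\big).$$
So the left side is coercive and strictly convex, and it has exactly one critical point. The inverse function theorem completes the proof. □

We call the unique element of $\mathcal O(W)$ with degrees $\mathbf f$ the **$\mathbf f$-fitted graph** $\widehat W_{\mathbf f}$.

### B.3. $\mathbf f$-scaling is a contraction

Passing from a matrix to its degrees can only decrease $\operatorname{KL}$ and $\operatorname{He}$. Within an orbit, this inequality can be reversed.

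**Lemma B.3 (Degrees Control Edges).** *For $W\in\mathbb W_+$, $\gamma=\gamma(W)$ and all $\mathbf f,\mathbf g\in\mathbb R^n_{>0}$,*
$$\operatorname{KL}(\widehat W_{\mathbf f}\,\|\,\widehat W_{\mathbf g})\le\frac2\gamma\operatorname{KL}(\mathbf f\,\|\,\mathbf g),\qquad \operatorname{He}(\widehat W_{\mathbf f},\widehat W_{\mathbf g})^2\le\frac2\gamma\operatorname{He}(\mathbf f,\mathbf g)^2 .$$

*Proof.* Let $\mathbf g_s$, $s\in[0,1]$, be a smooth path of positive vectors from $\mathbf g$ to $\mathbf f$. Let $A_s=W^{\mathbf x_s}$ be the $\mathbf g_s$-fitted graph, $G_s:=\operatorname{diag}(\mathbf g_s)$ and $H_s:=G_s+A_s$. Proposition B.2 and Fact B.1 give
$$\dot{\mathbf x}_s=H_s^{-1}\dot{\mathbf g}_s,\qquad H_s^{-1}\preceq\gamma^{-1}G_s^{-1}.$$

For the first claim take $\mathbf g_s=\mathbf g+s\mathbf h$ with $\mathbf h=\mathbf f-\mathbf g$. Put $\varphi(s):=\operatorname{KL}(A_s\|A_0)$ and $\psi(s):=\operatorname{KL}(\mathbf g_s\|\mathbf g)$. The matrix $\dot A_s$ is symmetric with row sums $\mathbf h$. With $\mathbf y=\mathbf x_s-\mathbf x_0$ we therefore get
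$$\varphi'(s)=\sum_{i,j}(\dot A_s)_{ij}(y_i+y_j)=2\mathbf h^T\mathbf y,$$
$$\varphi''(s)=2\mathbf h^TH_s^{-1}\mathbf h\le\frac2\gamma\mathbf h^TG_s^{-1}\mathbf h=\frac2\gamma\psi''(s).$$
Both functions and their first derivatives vanish at $0$. Integrating twice gives $\varphi(1)\le\frac2\gamma\psi(1)$.

For the second claim take $\sqrt{\mathbf g_s}=(1-s)\sqrt{\mathbf g}+s\sqrt{\mathbf f}$. By (1), the entry-wise square root of $A_s$ moves with squared Euclidean speed
$$\tfrac12\dot{\mathbf x}_s^TH_s\dot{\mathbf x}_s=\tfrac12\dot{\mathbf g}_s^TH_s^{-1}\dot{\mathbf g}_s\le\frac1{2\gamma}\dot{\mathbf g}_s^TG_s^{-1}\dot{\mathbf g}_s=\frac2\gamma\operatorname{He}(\mathbf f,\mathbf g)^2.$$
The distance between the endpoints is at most the length of the path. □

The second ingredient is the progress estimate for generalized iterative scaling, which goes back to Darroch & Ratcliff (1972).

**Lemma B.4 (Progress).** *Let $A\in\mathcal O(W)$ have degrees $\mathbf d$. Then $|\tilde A_{\mathbf f}|\le|\mathbf f|$ and*
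$$\operatorname{KL}(\widehat W_{\mathbf f}\,\|\,A)-\operatorname{KL}(\widehat W_{\mathbf f}\,\|\,\tilde A_{\mathbf f})\ \ge\ \operatorname{KL}(\mathbf f\,\|\,\mathbf d).$$

*Proof.* By the inequality of arithmetic and geometric means, $|\tilde A_{\mathbf f}|\le\frac12\sum_{i,j}a_{ij}(f_i/d_i+f_j/d_j)=|\mathbf f|$. Since $\widehat W_{\mathbf f}$ has degrees $\mathbf f$, the left side of the claim equals $\sum_if_i\log(f_i/d_i)+|\mathbf d|-|\tilde A_{\mathbf f}|$. □

**Theorem B.5 (Global Contraction).** *Let $W\in\mathbb W_+$ and $\rho:=1-\gamma(W)/2$. For all $\mathbf f\in\mathbb R^n_{>0}$ and all $A\in\mathcal O(W)$,*
$$\operatorname{KL}(\widehat W_{\mathbf f}\,\|\,\tilde A_{\mathbf f})\ \le\ \rho\cdot\operatorname{KL}(\widehat W_{\mathbf f}\,\|\,A).$$
*If $W$ is positive semi-definite, then $\rho\le1/2$. For no $W$ can $\rho$ be replaced by a number smaller than $\rho^2$.*

*Proof.* If $A$ has degrees $\mathbf d$, then $A=\widehat W_{\mathbf d}$. Lemma B.3 gives $\operatorname{KL}(\mathbf f\|\mathbf d)\ge\frac\gamma2\operatorname{KL}(\widehat W_{\mathbf f}\|A)$. Inserting this into Lemma B.4 proves the inequality, and Fact B.1(ii) gives the second claim.

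For the last claim, fix $\mathbf f$ and put $P:=F^{-1}\widehat W_{\mathbf f}$. Let $\mathbf u$ be an eigenvector of $I-P$ for the eigenvalue $\lambda=\lambda_{\max}(\mathcal L(\widehat W_{\mathbf f}))$. The graph $A=(\widehat W_{\mathbf f})^{s\mathbf u}$ has $\log(\mathbf d/\mathbf f)=s(I+P)\mathbf u+O(s^2)$. Hence $\tilde A_{\mathbf f}=(\widehat W_{\mathbf f})^{\mathbf y}$ with $\mathbf y=\frac\lambda2s\mathbf u+O(s^2)$. Moreover, as $\mathbf z\to0$,
$$\operatorname{KL}\big(\widehat W_{\mathbf f}\,\|\,(\widehat W_{\mathbf f})^{\mathbf z}\big)=\mathbf z^T(F+\widehat W_{\mathbf f})\mathbf z+O(\|\mathbf z\|^3).$$
So the ratio of the two entropies tends to $(\lambda/2)^2$ as $s\to0$. The supremum of this limit over $\mathbf f$ is $\rho^2$. □

**Corollary B.6.** *Let $W\in\mathbb U_n$ and $|\mathbf f|=1$. Let $\mathbf d^{(t)}$ be the degrees after $t$ steps of $\mathbf f$-scaling, started at $FWF$. Then*
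$$\operatorname{KL}(\mathbf f\,\|\,\mathbf d^{(t)})\le\rho^t\log(2n),\qquad\|\mathbf d^{(t)}-\mathbf f\|_1^2\le2\rho^t\log(2n).$$

*Proof.* The matrices $F$ and $\widehat W_{\mathbf f}$ have the same degrees, and $\widehat W_{\mathbf f}$ is a rescaling of $FWF$. Expanding the definitions therefore gives
$$\operatorname{KL}(\widehat W_{\mathbf f}\|FWF)=\operatorname{KL}(F\|FWF)-\operatorname{KL}(F\|\widehat W_{\mathbf f})\le\sum_if_i\log\frac1{f_iw_{ii}}\le\log(2n),$$
where we used $|FWF|\le1$. By Theorem B.5, the entropy after $t$ steps is at most $\rho^t\log(2n)$. By Lemma B.4, it dominates $\operatorname{KL}(\mathbf f\|\mathbf d^{(t)})$, and $|\mathbf d^{(t)}|\le1$. Pinsker's inequality gives the second bound. □

**Remark 1.** The factor $1/2$ is sharp. Take $\mathbf f=(\frac12,\frac12)$ and $A=\mathbf a\mathbf a^T$ with $\mathbf a=(1,e^{-s})$. As $s\to\infty$, the entropy is $s+O(1)$ before the step and $s/2+O(1)$ after it.

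**Remark 2.** Comparing Hessians as in Lemma B.3 is the method of relative smoothness (Lu et al., 2018). Aubin-Frankowski et al. (2022) apply that method to the alternating algorithm. What makes it effective here is that rescaling preserves positive semi-definiteness, so the comparison holds on the whole orbit.

**Remark 3.** One step is the map $\mathbf x\mapsto\frac12(\mathbf x+\log\mathbf f-\log(We^{\mathbf x}))$, which is non-expansive in the maximum norm. So relative errors $\eta$ in the products change the $t$-th iterate by $O(t\eta)$. For a Gaussian kernel, target $\mathbf 1$ and start $W$, all factors $e^{x_i}$ stay in $[1/n,1]$, and absolute errors $\eta/n$ suffice. By Corollary B.6, every degree is within a factor $1\pm\delta$ of its target after $O(\log(n/\delta))$ steps. In fixed dimension, the fast Gauss transform (Greengard & Strain, 1991) thus gives this accuracy in $n\cdot\operatorname{polylog}(n/\delta)$ operations, uniformly in the bandwidth.

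### B.4. No matrix-free algorithm is faster

We consider randomized algorithms that work in rounds. In each round the algorithm chooses up to $b$ real vectors, depending on all earlier answers, and receives their exact products with the unknown matrix. It has no other access to the matrix, and computation is free.

The hard instance is nearly diagonal. A few hidden coordinates have very large entries, and their weak random edges conceal everything else during the first round. The remaining coordinates pose the same problem on a smaller scale.

Fix $T,b\ge1$ and put
$$m:=200\,bT,\qquad B:=100\,Tm,\qquad M:=B^T,\qquad\Lambda_0:=2,\qquad\Lambda_s:=M^5\Lambda_{s-1}^2 .$$
We define random matrices $K_s$ of size $B^s$ for $0\le s\le T$. The matrix $K_0$ is a single number, its **label**, which is uniform on $\{1,4\}$. For $s\ge1$, split the coordinates into $B$ equal blocks, and call a uniformly random set $S$ of $m$ blocks **loud**. Set
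$$K_s:=V\Big(\operatorname{blockdiag}(K^{(1)},\dots,K^{(B)})+G\Big)V, \tag{2}$$
where

* $K^{(k)}=I$ for loud $k$, and the other $K^{(k)}$ are independent copies of $K_{s-1}$;
* $V$ is diagonal, equal to $\Lambda_s$ on loud blocks and to $1$ elsewhere;
* $G$ is symmetric and independent of the rest, with independent entries uniform on $[0,M^{-2}]$ on and above the diagonal.

A coordinate is **quiet** if it lies in no loud block at any level. Each quiet coordinate carries a label. The fraction of quiet coordinates in $K_T$ is $(1-m/B)^T\ge0.99$.

**Fact B.7.** *We have $K_s=\Delta_s+R_s$, where $R_s$ is non-negative, $\Delta_s$ is diagonal, and*
$$I\preceq\Delta_s\preceq\Lambda_s^2I,\qquad\pm R_s\preceq\frac sM\Delta_s .$$
*On quiet coordinates, $\Delta_s$ equals the label. In particular, $K_s$ is positive definite, $\|K_s\|\le2\Lambda_s^2$, and $\|K_T\|\le M^{12\cdot2^T}$.*

*Proof.* Use induction with $\Delta_s:=V\operatorname{blockdiag}(\Delta^{(k)})V$, where $\Delta^{(k)}=I$ for loud $k$, and note that $\|G\|\le1/M$. The last bound follows from $M^5\Lambda_s=(2M^5)^{2^s}$. □

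Suppose an algorithm guesses a label for every coordinate. Its **score** is the fraction of coordinates that are quiet and guessed correctly. The next proof follows the round elimination scheme of Miltersen et al. (1998). Its first step is the leverage argument for uniform sampling of Cohen et al. (2015).

**Lemma B.8 (One Level per Round).** *Every algorithm with $s\le T$ rounds has expected score at most $\frac12+\frac s{50T}$ on $K_s$.*

*Proof.* The case $s=0$ is clear. Let $s\ge1$. By averaging we may assume that the algorithm is deterministic, and we extend it arbitrarily to all symmetric inputs. Its first-round vectors span a fixed space $Q$ of dimension at most $b$. Let $c$ be a uniformly random block outside $S$. Loud blocks contribute nothing to the score, so it suffices to bound the expected score within block $c$.

*Step 1: the loud blocks dominate block $c$.* Write $\mathbf q_k$ for the restriction of $\mathbf q$ to block $k$. Condition on the set $S\cup\{c\}$, within which $c$ is uniform. Consider the quadratic forms $\phi_k(\mathbf q):=\|\mathbf q_k\|^2$ on $Q$, and their sum $\phi$ over $k\in S\cup\{c\}$.

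On $Q/\ker\phi$, with the inner product given by $\phi$, the traces of these $m+1$ forms add up to at most $b$. At most $2b$ of the traces exceed $1/2$. Hence, except with probability $2b/(m+1)\le1/(100T)$, we have $\phi_c\le\phi/2$. This means
$$\|\mathbf q_c\|^2\le\sum_{k\in S}\|\mathbf q_k\|^2\qquad\text{for all }\mathbf q\in Q. \tag{3}$$

*Step 2: block $c$ can be removed from the first answers.* Let $\Pi$ be the orthogonal projection onto $VQ$. Let $Y$ be the matrix that equals $K^{(c)}$ on block $c$ and is zero elsewhere. Define $K'$ by replacing the summand $Y$ inside the parentheses of (2) with $Y':=(I-\Pi)Y(I-\Pi)$.

If (3) holds, then $\|\mathbf z_c\|\le\|\mathbf z\|/\Lambda_s$ for all $\mathbf z\in VQ$. It follows that
$$\|Y-Y'\|=\|\Pi Y+(I-\Pi)Y\Pi\|\le\frac{2\|Y\|}{\Lambda_s}\le4M^{-5}.$$
Condition on everything except $G$. The replacement then shifts at most $M^2$ independent uniform variables, each of range $M^{-2}$, by at most $4M^{-5}$. So the conditional laws of $K_s$ and $K'$ have total variation distance at most $4/M\le1/(100T)$. Together with Step 1, passing to $K'$ changes the expected score within block $c$ by at most $1/(50T)$.

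*Step 3: simulation.* Suppose we have access to an unknown copy of $K_{s-1}$. Use it as $K^{(c)}$, sample $S$, $c$, $G$ and the other blocks, and run the algorithm on $K'$. The first round needs no access to $K^{(c)}$, because $Y'V\mathbf q=0$ for $\mathbf q\in Q$. Each later product with $K'$ needs one product with $K^{(c)}$.

This is an algorithm with $s-1$ rounds for $K_{s-1}$. By induction its expected score is at most $\frac12+\frac{s-1}{50T}$, and the claim follows. □

**Theorem B.9 (Optimality).** *There is an absolute constant $C$ such that the following holds for all $n\ge16$ and $b\ge1$. Suppose an algorithm uses $b$ products per round and, for every $W\in\mathbb K_n$, finds with probability at least $2/3$ a vector $\mathbf x$ with*
$$\|W^{\mathbf x}\mathbf 1-\mathbf 1/n\|_1\le1/100 .$$
*Then its number of rounds is at least*
$$\log_2\log n-\log_2\log(2b)-2\log_2\log\log n-C. \tag{4}$$
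*Iterated $\mathbf f$-scaling solves this problem with at most $\log_2\log(2n)+16$ products. Hence the optimal number of products is $(1+o(1))\log_2\log n$.*

*Proof.* The upper bound is Corollary B.6. For the lower bound, suppose the algorithm uses fewer rounds than (4). Let $T\ge1$ be the value of (4), rounded up. Since $\log M=O(T^2\log(2b))$, a large enough $C$ ensures that $M^{12\cdot2^T}\le n^{1/4}$. It also forces $n$ to be large, so that the $o(1)$ terms below are as small as we wish.

Put $K:=K_T=\Delta+R$. Split the $n$ vertices into $M$ groups whose sizes differ by at most one, and let $E\in\{0,1\}^{n\times M}$ be the membership matrix. By Fact B.7,
$$W:=\tfrac12\big(I+n^{-1/2}EKE^T\big)\in\mathbb K_n .$$
A product with $W$ costs one product with $K$. We show that a successful output for $W$ reveals most labels.

Let $\mathbf a:=e^{\mathbf x}$, $\mathbf d:=W^{\mathbf x}\mathbf 1$ and $\mathbf y:=E^T\mathbf a/(\sqrt2\,n^{1/4})$. The degrees in group $i$ add up to
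$$y_i(K\mathbf y)_i+\tfrac12\sum_{j\in\text{group }i}a_j^2. \tag{5}$$
On success we have $\|\mathbf y\|^2\le\mathbf y^T\Delta\mathbf y\le\mathbf y^TK\mathbf y\le|\mathbf d|\le2$, hence $|\mathbf a|\le2n^{1/4}\sqrt M$. From $a_j^2/2\le d_j$ we get
$$\frac{a_j^2}2\le\min\Big\{\frac{a_j^2}2,\frac1n\Big\}+\Big|d_j-\frac1n\Big|\le\frac{a_j}{\sqrt{2n}}+\Big|d_j-\frac1n\Big|.$$
Thus $\frac12\sum_ja_j^2\le0.01+o(1)$. Also $\mathbf y^TR\mathbf y\le2T/M\le0.02$, and every term of this sum is non-negative. Comparing (5) with the target mass of each group gives
$$\sum_{i=1}^M\Big|\Delta_{ii}y_i^2-\frac1M\Big|\le0.01+0.01+0.02+o(1)\le0.045 .$$

Guess the label $1$ if $My_i^2\ge1/2$, and the label $4$ otherwise. A wrong guess at a quiet coordinate contributes at least $1/(2M)$ to the last sum. So on success the score is at least $0.99-0.09=0.9$, and the expected score is at least $0.6$. Lemma B.8 bounds it by $0.52$, a contradiction. □

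**Remark 4.** The algorithm is not told the exact diagonal. The bound also holds for matrices with a known unit diagonal, if coordinate $j$ of a product with $\mathbf v$ may carry an error of $n^{-1/4}|v_j|$. Indeed, resetting the diagonal of $2W$ to one preserves positive semi-definiteness. It changes products by at most that error, and degrees by a factor $1+o(1)$. We make no claim for an exactly known diagonal combined with exact products, nor that the dependence on $\delta$ is optimal among all algorithms.

**Remark 5.** Any diagonal $D$ with $\frac23K_T\preceq D\preceq\frac32K_T$ reveals all labels. So, over all dimensions, finding such a preconditioner for matrices of condition number at most $\kappa$ takes at least $(1-o(1))\log_2\log\kappa$ products. This holds even under the promise that the matrix is spectrally within one percent of a diagonal one.

## C. Geometric Consequences

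Neighborhood graphs with compactly supported kernels need not be positive semi-definite. By Theorem B.5, a family of graphs has a uniform contraction factor below one if and only if its gaps are bounded away from zero. In other words, no rescaling may make the graphs nearly bipartite. We first show that geometry prevents this, for every point set.

**Proposition C.1 (Neighborhood graphs).** *Let $W\in\mathbb W_+$. Suppose the vertices are partitioned into cells such that $w_{ij}\ge c>0$ whenever $i,j$ lie in the same cell, and $\sum_{Q'}\max_{i\in Q,j\in Q'}w_{ij}\le L$ for every cell $Q$. Then*
$$\gamma(W)\ge(4+3L/c)^{-1}.$$

*Proof.* Let $A=[a_ia_jw_{ij}]$ with $\mathbf a>0$, and put $\mathcal E:=\sum_{i,j}A_{ij}(u_i+u_j)^2$. Write $a(Q):=\sum_{i\in Q}a_i$ and $s(Q):=\sum_{i\in Q}a_iu_i^2$. Expanding the square gives $\sum_{i,j\in Q}a_ia_j(u_i+u_j)^2\ge2a(Q)s(Q)$. Hence $\sum_Qa(Q)s(Q)\le\mathcal E/(2c)$.

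Call a pair $(i,j)\in Q\times Q'$ descending if $a(Q)\ge a(Q')$. Then
$$X:=\sum_{(i,j)\text{ descending}}A_{ij}u_i^2\le L\sum_Qa(Q)s(Q)\le\frac{L\mathcal E}{2c}.$$
For any other pair, $(j,i)$ is descending, and we use $u_i^2\le2(u_i+u_j)^2+2u_j^2$. With (1) this gives
$$\mathbf u^TD_A\mathbf u\le3X+2\mathcal E\le(4+3L/c)\,\mathbf u^T(D_A+A)\mathbf u.\qquad\square$$

**Remark 6.** Let $w_{ij}=k(\|z_i-z_j\|/h)$ for arbitrary points $z_i\in\mathbb R^d$. Assume that $k\ge0$ is bounded, non-increasing and positive near zero, and that $k(\|\cdot\|)$ is integrable. Take as cells the cubes of a grid whose mesh is a small multiple of $h$. Then $L/c$ is bounded in terms of $k$ and $d$ alone. So the contraction is uniform in the points, their number, the bandwidth and $\mathbf f$.

For unweighted graphs there is a complete criterion. Aharoni et al. (2016) bound the top Laplacian eigenvalue of graphs without large induced stars. Here we need a bound that survives every rescaling.

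**Proposition C.2 (Stars are the only obstruction).** *Let $W$ be the adjacency matrix of an unweighted graph with all selfloops and at least one other edge. Let $\alpha$ be the largest number of leaves of an induced star, ignoring selfloops. Then*
$$\frac2{3\alpha(\alpha+2)}\le\gamma(W)\le\frac2{1+\sqrt\alpha}.$$

*Proof.* We keep the notation $A$, $a(\cdot)$ and $\mathcal E$. For the upper bound, put $(a_i,u_i)=(\sqrt\alpha,1)$ at the center of a largest star and $(1,-1)$ at its leaves. Let $a_i\to0$ elsewhere. Then $\mathbf u^T(D_A+A)\mathbf u\to4\alpha$ and $\mathbf u^TD_A\mathbf u\to2\alpha+2\alpha^{3/2}$.

For the lower bound, let $N_j$ be the neighborhood of $j$, including $j$. The weighted Caro–Wei inequality gives
$$\sum_{i\in N_j}\frac{a_i}{a(N_i\cap N_j)}\le\alpha. \tag{6}$$
To see this, give each $i\in N_j$ an independent exponential clock of rate $a_i$. The vertices that ring before all their other neighbors in $N_j$ form an independent set, and the left side is its expected size.

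By Cauchy–Schwarz, (6) implies $a(N_j)^2\le\alpha\sum_{i,k\in N_j}a_ia_kw_{ik}$. Hence
$$\mathbf u^TD_A\mathbf u\le\alpha\sum_{i,j,k}\frac{a_ia_ja_k\,w_{ij}w_{jk}w_{ik}}{a(N_j)}\,u_j^2 .$$
Insert $u_j^2\le\frac34\big[(u_i+u_j)^2+(u_j+u_k)^2+(u_i+u_k)^2\big]$. The first two squares each give a sum of at most $\mathcal E$. The third gives at most $\alpha\mathcal E$, since $\sum_{j\in N_i}a_j/a(N_j)\le\alpha$ by (6). So $\mathbf u^TD_A\mathbf u\le\frac34\alpha(\alpha+2)\mathcal E$, and (1) completes the proof. □

Because the gap is inherited by induced subgraphs, the global estimate also holds locally.

**Proposition C.3 (Locality).** *Let $W\in\mathbb U_n$, $\mathbf f\in\mathbb R^n_{>0}$ and $t\ge1$, and start the iteration at $FWF$. Let $U$ be the set of vertices within $t+1$ hops of vertex $i$. Then*
$$\Big(\sqrt{d_i^{(t)}/f_i}-1\Big)^2\le\rho^t\,\log(2\,\#U)\sum_{j\in U}\frac{f_j}{f_i}.$$

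*Proof.* The value $d_i^{(t)}$ is unchanged if we run the iteration on the subgraph induced by $U$. By Fact B.1(iii), this subgraph has gap at least $\gamma(W)$. The matrix $\tilde A_{\mathbf f}$ is invariant under multiplying $A$ by a scalar, and is homogeneous of degree one in $\mathbf f$. So we may normalize $\mathbf f$ to have mass one on $U$. Now apply Corollary B.6 and $\operatorname{He}^2\le\operatorname{KL}$. □

**Remark 7.** Suppose that balls of $t$ hops contain at most $kt^d$ vertices, and that $\max\mathbf f/\min\mathbf f$ and $1/\gamma$ are bounded. Each step changes $x_i$ by $\frac12\log(f_i/d_i^{(t)})$, and Proposition C.3 makes these changes summable. So every exact scaling factor is determined, up to $1\pm\delta$, by the graph within $O(\log(k/\delta))$ hops. The implied constant does not depend on $n$.

**Remark 8.** Let $|\mathbf f|=1$, let all edges have length at most $h$, and let $H_s$ be the translate of a hyperplane by $s$ along its unit normal. Each edge is cut for a set of $s$ of length at most $h$. So Lemma B.3 and Cauchy–Schwarz give
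$$\frac1h\int\big|\operatorname{cut}_{\widehat W_{\mathbf f}}(H_s)-\operatorname{cut}_{\tilde W_{\mathbf f}}(H_s)\big|\,ds\le2\operatorname{He}(\widehat W_{\mathbf f},\tilde W_{\mathbf f})\le\sqrt{\tfrac8\gamma\,\|\tilde W_{\mathbf f}\mathbf 1-\mathbf f\|_1}.$$
Whenever one step gets the degrees asymptotically right, the fitted graph therefore has the same rescaled cuts as the $\mathbf f$-scaled graph, on average over $s$. In this sense it inherits the geometric interpretation of Kurras et al. (2014), with exact degrees and no negative weights.

Finally, we compare the fitted graph of a sample with its population counterpart.

**Proposition C.4 (Sampling error).** *Let $k\ge0$ be a continuous positive semi-definite kernel on a compact metric space, with $k(z,z)=1$. Suppose the space is partitioned into $N$ measurable cells, with $k\ge c>0$ within each cell. Let $\mu$ be a probability measure, and let $p(y,z)=a(y)a(z)k(y,z)$ with $a>0$ satisfy $\int p(y,z)\,d\mu(z)=1$ for all $y$. Draw $Z_1,\dots,Z_n$ independently from $\mu$, and let $[\hat p_{ij}/n^2]$ be the $(\mathbf 1/n)$-fitted graph of $[k(Z_i,Z_j)]$. Then*
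$$\mathbb E\ \frac1{n^2}\sum_{i,j}\Big(\sqrt{\hat p_{ij}}-\sqrt{p(Z_i,Z_j)}\Big)^2\le\frac{12N}{cn}.$$

*Proof.* Put $\tau:=\int p(z,z)\,d\mu=\int a^2\,d\mu$. For $y$ in a cell $Q$ we have $c\,a(y)\int_Qa\,d\mu\le1$. Multiplying by $a(y)$ and integrating over $Q$ gives $\int_Qa^2\,d\mu\le1/c$. Thus $\tau\le N/c$.

The integral operator with kernel $p$ is positive semi-definite and Markov, and it has trace $\tau$. Its eigenvalues lie in $[0,1]$, so $1\le\iint p^2\,d\mu\,d\mu\le\tau$.

The matrix $[p(Z_i,Z_j)/n^2]$ lies in the orbit of $[k(Z_i,Z_j)]$. Its degrees are $r_i/n$, where $r_i:=\frac1n\sum_jp(Z_i,Z_j)$. By Lemma B.3, the left side of the claim is at most $2\,\mathbb E(\sqrt{r_1}-1)^2$.

Obtain $r'$ from $r_1$ by replacing $p(Z_1,Z_1)$ with $p(Z_1,Z')$, for an independent $Z'\sim\mu$. Given $Z_1$, it is an average of $n$ independent variables of mean one. Therefore
$$\mathbb E(\sqrt{r'}-1)^2\le\mathbb E(r'-1)^2\le\frac\tau n,\qquad\mathbb E(\sqrt{r_1}-\sqrt{r'})^2\le\mathbb E|r_1-r'|\le\frac{\tau+1}n .$$
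Together these give $\mathbb E(\sqrt{r_1}-1)^2\le6\tau/n$. □

**Remark 9.** The order $N/n$ is sharp. Take $N$ separate cells of equal mass, and let $k$ be the indicator of lying in the same cell. Then the left side is asymptotic to $(N-1)/(4n)$. For a Gaussian kernel of bandwidth $h$, on a support covered by $O(h^{-d})$ balls of radius $h$, the bound is $O(1/(nh^d))$ for every $\mu$.

## References

Aharoni, R., Alon, N., and Berger, E. Eigenvalues of $K_{1,k}$-free graphs and the connectivity of their independence complexes. *Journal of Graph Theory*, 83, 2016.

Altschuler, J., Weed, J., and Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *Neural Information Processing Systems*, 2017.

Aubin-Frankowski, P.-C., Korba, A., and Léger, F. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. In *Neural Information Processing Systems*, 2022.

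Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*, 2015.

Darroch, J. N. and Ratcliff, D. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 43, 1972.

Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A., and Peyré, G. Interpolating between optimal transport and MMD using Sinkhorn divergences. In *Artificial Intelligence and Statistics*, 2019.

Franklin, J. and Lorenz, J. On the scaling of multidimensional matrices. *Linear Algebra and its Applications*, 114/115, 1989.

Greengard, L. and Strain, J. The fast Gauss transform. *SIAM Journal on Scientific and Statistical Computing*, 12, 1991.

He, K. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.

*Higher-order expansions and bias correction for entropic self-transport.* Preprint, arXiv:2612.51171.

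Knight, P. A., Ruiz, D., and Uçar, B. A symmetry preserving algorithm for matrix scaling. *SIAM Journal on Matrix Analysis and Applications*, 35, 2014.

Kurras, S. Symmetric iterative proportional fitting. In *Artificial Intelligence and Statistics*, 2015.

Kurras, S., von Luxburg, U., and Blanchard, G. The f-adjusted graph Laplacian: a diagonal modification with a geometric interpretation (with supplement). In *International Conference on Machine Learning*, 2014.

Landa, B. and Cheng, X. Robust inference of manifold density and geometry by doubly stochastic scaling. *SIAM Journal on Mathematics of Data Science*, 5, 2023.

Lu, H., Freund, R. M., and Nesterov, Y. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28, 2018.

Marshall, A. W. and Olkin, I. Scaling of matrices to achieve specified row and column sums. *Numerische Mathematik*, 12, 1968.

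Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57, 1998.

Rigollet, P. and Stromme, A. J. On the sample complexity of entropic optimal transport. *Annals of Statistics*, 53, 2025.

Stromme, A. J. Minimum intrinsic dimension scaling for entropic optimal transport. Preprint, 2023.

Sun, X., Woodruff, D. P., Yang, G., and Zhang, J. Querying a matrix through matrix-vector products. *ACM Transactions on Algorithms*, 17, 2021.

Wang, G. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973, 2026.

Wormell, C. L. and Reich, S. Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. *SIAM Journal on Numerical Analysis*, 59, 2021.

Zass, R. and Shashua, A. A unifying approach to hard and probabilistic clustering. In *International Conference on Computer Vision*, 2005.
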